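# Tight Bounds on Pure Dynamic Programming for Pickup and Delivery with Minimum and Maximum Ride Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without ride-time constraints, single-vehicle pickup and delivery with $n$ requests and time windows has a classical dynamic program with about $3^n$ states. With them, the worst-case bounds of the known dynamic programs are $n^{\Theta(n)}$, as for enumeration. We consider instances with integer times and capacity bounded by $T\ge n$ and a fixed number $d$ of distinct ride-time bounds. For $\log T=O(n^{1/(d+2)})$, we solve the vehicle routing problem and its elementary column-generation subproblem exactly with $(\log T)^{(d/2+o(1))n}$ operations. The algorithm fills the time axis out of chronological order. For $n^2\le T\le 2^{n^{o(1)}}$, we prove unconditionally that the constant $d/2$ is optimal among pure dynamic programs for the subproblem, i.e., among recursions that combine costs by minima and sums. Hence, for polynomial horizons $T\ge n^2$, the optimal worst-case size of such a program is $(\log n)^{(1/2+o(1))n}$ with a common maximum or a common minimum ride time. It is $(\log n)^{(1+o(1))n}$ with both, and $n^{\Theta(n)}$ with request-specific ride times.

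**Key words:** dial-a-ride, temporal synchronization, ride-time constraints, dynamic programming, exact exponential algorithms, tropical circuits

## 1. Introduction

In pickup-and-delivery routing, each request has an origin and a destination that one vehicle must visit in this order. Many applications also restrict the time between the two visits. The *Dial-a-Ride Problem* (DARP) bounds this *ride time* from above, and in the standard model of Cordeau (2006) all passengers share the same bound. Gschwind (2014) added lower bounds and called the resulting problem the *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD).

Column-generation algorithms for these problems solve their subproblems by dynamic programming. Gschwind (2014) compared four subproblems: $SP$ has no ride times, $SP^{max}$ and $SP_{min}$ have one type each, and $SP^{max}_{min}$ has both. He found that the two types interfere, so that dominance is much harder to establish in $SP^{max}_{min}$. This raises a question that no particular dominance rule can answer. How much do ride times cost the best possible dynamic program, and is their combination inherently more expensive than either type alone?

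We answer this question for the worst case of the elementary subproblems. Let $n$ be the number of requests, $T$ a bound on the integer times and the capacity, and $d$ the number of distinct ride-time bounds.

Our contributions are threefold. First, for fixed $d$ and $\log T=O(n^{1/(d+2)})$, we give an exact algorithm with $(\log T)^{dn/2}(\log\log T)^{O(n)}$ operations (Theorem 1). For the standard DARP with a polynomial horizon, this is $2^{O(n\log\log n)}$. In contrast, forward labeling can be forced to keep $n!$ labels whatever its dominance rule. Second, we show that the constant $d/2$ is optimal for *pure* dynamic programs when $n^2\le T\le 2^{n^{o(1)}}$ (Theorem 2). These programs may use arbitrary states and arbitrary preprocessing of the constraints, but they combine costs only by minima and sums. Third, we show that request-specific ride times force size $n^{\Omega(n)}$ in this model (Theorem 3).

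Table 1 gives the resulting ranking. Up to lower-order terms in the exponent, adding a common minimum ride time to the standard DARP squares the size of the best pure dynamic program.

| subproblem | ride times | size |
|---|---|---|
| $SP$ | none | at most $3^n n^{O(1)}$ (classical) |
| $SP^{max}$ | common maximum | $(\log n)^{(1/2+o(1))n}$ |
| $SP_{min}$ | common minimum | $(\log n)^{(1/2+o(1))n}$ |
| $SP^{max}_{min}$ | common minimum and common maximum | $(\log n)^{(1+o(1))n}$ |
| $SP^{max}$, $SP_{min}$, $SP^{max}_{min}$ | request-specific | $n^{\Theta(n)}$ |

Table 1: Worst-case size of an optimal pure dynamic program for $n^2\le T\le n^{O(1)}$

The first row is the time-indexed form of the recursion of Psaraftis (1980, 1983). Adding the pickup times of the open requests to its states handles ride times, but gives $T^{\Theta(n)}$ states. Later work has concentrated on practical performance. It includes dominance rules (Gschwind, 2014; Gschwind and Irnich, 2015), feasibility tests (Gschwind, 2015), and fragment-based methods (Rist and Forbes, 2021; van Montfort *et al.*, 2026). We are not aware of an earlier $2^{O(n\log\log n)}$ bound, even for the standard DARP with one vehicle.

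The recent refutation of the Exponential Time Hypothesis (see OpenAI, 2026) has led to subexponential algorithms for the traveling salesman problem and for ordering problems (arXiv:2612.27184; arXiv:2612.48266). These do not directly give our bound. For example, Hamiltonian cycles on $N$ vertices can now be detected in randomized time $2^{O(N\log\log N/\sqrt{\log N})}$ (arXiv:2612.34699). A route with its schedule takes $\Theta(n\log n)$ bits, and even an encoding with $N=O(n\log n)$ would give only $2^{O(n\sqrt{\log n}\log\log n)}$. These algorithms are not pure dynamic programs, and our lower bounds do not apply to such methods.

Our proofs build on several earlier ideas. Filling positions out of order underlies the bandwidth algorithm of Feige and Kilian (see Feige, 2000; Cygan and Pilipczuk, 2010), which works modulo a single bound. Our decomposition of the time axis adapts the smallest-box argument for geometric separators of Smith and Wormald (1998). The lower bounds use the gate-counting method of Jerrum and Snir (1982); see also Jukna (2015). Expanders were used for related circuit bounds by Bova *et al.* (2014).

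Section 2 states the problem and the model of computation. Section 3 develops the algorithm, and Section 4 the lower bounds. Conclusions follow in Section 5. All proofs are collected in Appendix A.

## 2. Problem definition and model of computation

### 2.1. Definition of the problem

There are pickup nodes $1,\dots,n$, delivery nodes $n+1,\dots,2n$, and depot nodes $0$ and $2n+1$. An arc $(i,j)$ has a cost $c_{ij}$ and a travel time $t_{ij}$. Node $i$ has a time window $[a_i,b_i]$ and a demand $q_i$, where $q_i=-q_{i+n}\ge0$ for pickups and $q_0=q_{2n+1}=0$.

A route is an elementary path from $0$ to $2n+1$ that contains either both nodes of a request, pickup first, or neither. It is *feasible* if its load never exceeds the capacity $C$ and there are service times with

$$\tau_i\in[a_i,b_i],\qquad \tau_i+t_{ij}\le\tau_j,\qquad \underline L_i\le\tau_{i+n}-\tau_i\le\overline L_i \tag{1}$$

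for its nodes, arcs, and requests, respectively. Here $0\le\underline L_i\le\overline L_i\le\infty$. Service durations can be absorbed into the travel times by timing pickups at the end of service and deliveries at the start. A feasible route is *full* if it serves all requests.

The VRPTWTSPD asks for a given number of feasible routes that serve each request once at minimum total cost. Given dual prices $\pi_i$, the *subproblem* asks for one feasible route of minimum reduced cost. The reduced cost of an arc is $\tilde c_{ij}=c_{ij}-\pi_i$ if $i$ is a pickup, and $\tilde c_{ij}=c_{ij}$ otherwise.

All data except costs and duals are integers. We let $T\ge\max\{n,C\}$ be such that all time windows lie in $[0,T]$, and we write $H=\{0,\dots,T\}$. As (1) is a system of difference constraints, every feasible route has an integer schedule. The *number of ride-time bounds* is the number of distinct positive values $\underline L_i$ plus the number of distinct finite values $\overline L_i$. Logarithms are binary, and throughout

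$$g=\log T,\qquad h=\log\log T.$$

We may assume $t_{ij}\ge1$. Otherwise, multiply all times by $(2n+3)^2$, add $1$ to each travel time, and add $2n+1$ to each $b_i$ and each finite $\overline L_i$. A feasible schedule carries over by adding each node's position to its scaled time. A simple negative cycle in the constraint graph of (1) has at most $2n+3$ arcs and stays negative. Thus the feasible routes and the number of ride-time bounds are unchanged, and $g$ grows by at most a constant factor.

### 2.2. Pure dynamic programs

Fix all data except costs and duals. A *pure dynamic program*, also called a tropical circuit, is an acyclic circuit whose inputs are the $\tilde c_{ij}$ and real constants. Each gate takes the minimum or the sum of two earlier values. The output must equal the optimal value of the subproblem for all duals and all non-negative costs satisfying the triangle inequality. The *size* is the number of gates.

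The circuit may depend on the fixed data in any way. Its states need not represent paths, and it may join previously computed partial solutions. Pruning by cost-dependent bounds is outside the model.

## 3. A dynamic program for few distinct ride times

### 3.1. Limits of forward labeling

A forward label represents a path starting at node $0$. A dominance rule may discard a label only if each of its feasible completions, possibly with some nodes skipped, completes another label at the same node at no greater total reduced cost.

**Proposition 1.** *There are instances with $T=2n+1$ and a common maximum ride time on which no dominance rule can discard any of $n!$ different forward labels. The same holds with a common minimum ride time.*

To avoid this growth, we must change what a label represents.

### 3.2. Partial solutions and dominance

Our partial solutions describe what the vehicle does during a set of times $X\subseteq H$. The maximal intervals of $X$ are its *blocks*, and those of $H\setminus X$ are its *gaps*.

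A *visit* is a triple $(i,\tau,l)$ consisting of a node, an integer time in its window, and a load $l\in\{0,\dots,C\}$ after service. Visit $(j,\tau',l')$ *can follow* it if $(i,j)$ is an arc, $\tau+t_{ij}\le\tau'$, and $l'=l+q_j$.

A *partial solution on $X$* is a set of visits with distinct nodes and distinct times in $X$ such that:

- within each block, every visit except the first can follow the preceding one;
- the ride-time bounds hold for each request with both nodes present.

Its cost is the total reduced cost of the arcs between consecutive visits in the same block.

A request is *split* if exactly one of its nodes is present. If that node is served at time $\tau$, the *residual window* of the request is

$$[\tau+\underline L_i,\tau+\overline L_i]\cap(H\setminus X)\quad\text{or}\quad[\tau-\overline L_i,\tau-\underline L_i]\cap(H\setminus X),$$

according to whether the node is the pickup or the delivery. The *state* of a partial solution consists of $X$, the set of present nodes, the first and last visit of each block that contains a visit, and all residual windows.

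An *extension* $(X',V)$ replaces $X$ by a strictly larger set $X'\subseteq H$ and adds a set $V$ of visits with times in $X'\setminus X$.

**Proposition 2.** *Whether an extension yields a partial solution, the state of the result, and the increase in cost depend only on the extension and the current state.*

It therefore suffices to keep one cheapest partial solution per state.

Call a residual window *aligned* if it is a union of gaps. An aligned window does not need the exact time $\tau$, so few such windows are possible when there are few gaps. We next show that the time axis can be filled so that there are always few gaps and almost all residual windows are aligned.

### 3.3. Decomposition of the time axis

Let $L_1,\dots,L_d$ list the ride-time bounds, padded with zeros if there are fewer than $d$. Constants in this section may depend on $d$. The first lemma separates a set of service times by a set that is almost invariant under all $d$ shifts.

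**Lemma 1.** *Let $R\ge2$ be even and let $Y$ be a set of $\nu\ge2^{d+2}(2R+1)^d$ integers. There is a union $B$ of at most $(4R+1)^d$ integer intervals such that*

1. *$\nu/2^{d+2}\le|Y\cap B|\le\nu/2$, and*
2. *for at most $\nu/R$ points $\tau\in Y$ is there a shift $L\in\{\pm L_1,\dots,\pm L_d\}$ with exactly one of $\tau$ and $\tau+L$ in $B$.*

The second lemma keeps the number of split requests near $n/2$.

**Lemma 2.** *Consider a multigraph with at most $n$ edges, loops allowed, and maximum degree at most $\Delta$. Its vertices can be ordered so that at most $n/2+\Delta$ edges leave any prefix of the order.*

For a constant $\gamma$, call a state *small* if

- $X$ has at most $z=\gamma h^{d+2}g^d$ blocks,
- at most $n/2+\gamma n/h$ requests are split, and
- at most $\gamma n/g$ residual windows are not aligned.

**Proposition 3.** *Fix $d\ge1$ and suppose $g=O(n^{1/(d+2)})$. There is a constant $\gamma$ such that, for large $n$, every feasible route with an integer schedule can be built from $X=\varnothing$ by extensions that add at most $n/g$ visits each and produce only small states.*

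### 3.4. The algorithm

The algorithm starts with the empty partial solution on $X=\varnothing$ and processes states by increasing $|X|$. From each state, it tries all extensions that add at most $n/g$ visits and produce a small state. It keeps the least cost found for each state.

A state is *final* if $X=H$, no request is split, the first visit is at node $0$ with load $0$, and the last visit is at node $2n+1$. The algorithm returns a cheapest final state. It never has to know the decomposition of Proposition 3, which depends on the unknown optimal schedule.

**Theorem 1.** *Fix $d\ge1$. For instances with at most $d$ ride-time bounds and $\log T=O(n^{1/(d+2)})$, the subproblem and the VRPTWTSPD can be solved deterministically with*

$$(\log T)^{dn/2}\,(\log\log T)^{O(n)}$$

*operations, counting an addition or comparison of costs as one operation. The algorithm for the subproblem is a pure dynamic program of at most this size.*

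## 4. Lower bounds

In this section, we construct instances with many full routes, only few of which can share a gate.

### 4.1. An exchange property

**Lemma 3.** *Consider a pure dynamic program for an instance that has a full route. Fix a set of at least two customer nodes, called keys. Each full route can be assigned to a gate so that the following holds. For each gate that receives a route, there is a partition $N_1,N_2,N_3$ of $\{0,\dots,2n\}$, with empty parts allowed, such that*

1. *each $N_i$ contains at most half of the keys, and*
2. *for any routes $r,r'$ assigned to the gate and any $i$, the arcs of $r'$ with tail in $N_i$ together with the arcs of $r$ with tail outside $N_i$ form a full route.*

### 4.2. Construction of the instances

A route will place a bundle of requests on each edge of an expander. Ride-time constraints then force it to record, at each vertex, a redundant encoding of the incident bundles.

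*Parameters.* Let $k\ge3$ be a large constant, $s$ a positive multiple of $k$, and $M\ge2$ an integer. Let $\Sigma$ be a set of non-zero integers, called *steps*, and let $\mu\in\{0,1\}$. Put $Q=(sM)^{5k^2}$ and $W=Q^s-1$. We assume that $n$ is large and

$$T\ge n^2,\qquad Q\le\sqrt n,\qquad Q^s\le T^{1/4}. \tag{2}$$

*Assignments.* Let $u$ be a multiple of $M$, specified below. By Marcus *et al.* (2018), there is a $k$-regular bipartite multigraph with $u$ left and $u$ right vertices whose biadjacency matrix has second singular value at most $2\sqrt{k-1}$.

Partition its edges into perfect matchings with colors $0,\dots,k-1$, and partition each matching into *classes* of $M$ edges. The edges $e$ of a class of color $j$ receive distinct numbers $p(e)\in\{jM,\dots,(j+1)M-1\}$.

Each class has its own $sM$ *cargo requests*. An *assignment* distributes the requests of every class over its edges, with a *bundle* of $s$ requests on each edge.

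**Lemma 4.** *Each cargo request can be given a vector $x\in\mathbb Z_{\ge0}^s$ with the following property. For an assignment, let the signature of a vertex be the sum of the vectors in its $k$ incident bundles. Every coordinate of the signature is less than $Q$, and any $s/k$ coordinates determine all $k$ bundles.*

The *histogram* of an assignment records, for each coordinate $f$ and value $y$, how many vertices have value $y$ in coordinate $f$ of their signature. Fix a most frequent histogram and call the assignments with this histogram *good*.

*Threads.* Time is divided into consecutively numbered *periods* of length $\Lambda=(2n+1)(W+1)$. Each vertex needs $k+s$ distinct periods:

- for each incident edge $e$, period $p(e)$ if it is a left vertex and period $p(e)+\mu$ if it is a right vertex;
- for each $f=1,\dots,s$, period $kM+f$.

We assume, for a constant $c$ independent of $k$, that

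$$\text{some walk in }[-M,\,kM+s]\text{ with at most }cs\text{ steps from }\Sigma\text{ visits all these periods.} \tag{3}$$

For each term of this walk, create a *station* in the corresponding period. A station consists of an *entry marker*, a number of *places*, and an *exit marker*. Markers are nodes of the instance, while places are positions to be filled by other nodes. For each needed period, select one station in that period. It has $s$ places if it belongs to an edge and one place if it belongs to a coordinate $f$. All other stations have no places. The stations of a vertex, in the order of its walk, form its *thread*.

*Requests.* There are four groups of requests. Nodes have weight $w=0$ unless stated otherwise.

1. *Cargo.* Both nodes of a cargo request with vector $x$ have weight $\sum_f x_fQ^{f-1}$.
2. *Fillers.* For each $f$ and $y$, there are as many fillers of index $f$ and type $y$ as the fixed histogram prescribes. The pickup has weight $(Q-1-y)Q^{f-1}$. The delivery is an *isolated marker* in period $kM+f+\mu$.
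3. *Links.* For each step $\sigma$ of a thread, the exit marker of the station before the step and the entry marker of the station after it form a request. If $\sigma>0$, the exit marker is the pickup and the minimum ride time is $\sigma\Lambda$. If $\sigma<0$, the entry marker is the pickup and the maximum ride time is $|\sigma|\Lambda$.
4. *Auxiliary requests.* The first and last markers of each thread are pickups. Their deliveries are isolated markers $\mu$ periods later. Further requests, with an isolated pickup marker in period $0$ and an isolated delivery marker in period $\mu$, bring the total to $n$.

Every request other than a link has minimum ride time $\mu\Lambda$. There are no further ride-time bounds for now. All requests have unit demand, the capacity is $n$, and all arcs are present.

Before padding, there are at most $us(k+2c+6)$ requests. Let $u$ be the largest multiple of $M$ for which this is at most $n$. By (2), the number of cargo requests is

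$$n_0=uks\ge(1-O(1/k))\,n. \tag{4}$$

*Times.* Number the markers and places with *ticks* $1,2,\dots$ as follows. Go through the left threads, then the right threads, and then the isolated markers, with isolated pickups before isolated deliveries. Each marker or place receives the next tick, except that the two markers of a link share a tick. At most $2n$ ticks are used.

A marker or place with period $p$ and tick $\theta$ has *nominal time*

$$(p+M)\Lambda+\theta(W+1).$$

Only consecutive stations of a thread share a tick, and they lie in different periods. Hence the nominal intervals of all stations and isolated markers are disjoint.

The *delay* of a visit is its time minus the nominal time. The time window of a marker allows exactly the delays $0,\dots,W$. All other nodes have window $[0,T]$. By (2), all periods end by time $O(ksMnQ^s)\le T$.

Call cargo nodes and filler pickups *inner nodes*. Their number equals the number of places. Every arc leaving an entry marker or inner node $i$ has travel time $W+1+w(i)$. All other arcs have travel time $1$. Travel times depend only on the tail and thus satisfy the triangle inequality.

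*Intended routes.* For each good assignment, fix one *intended route* as follows. Put the pickups of each bundle into the station of its edge in the left thread, and the deliveries into the station of that edge in the right thread. Into the station for coordinate $f$ of each vertex, put a filler of index $f$ whose type is coordinate $f$ of the signature. The histogram provides exactly the fillers needed. Visit all nodes in nominal order.

**Lemma 5.**

1. *Each intended route is full. It has a schedule in which a link for step $\sigma$ has ride time $|\sigma|\Lambda$ and every other request has ride time strictly between $\mu\Lambda$ and $(\mu+1)\Lambda$.*
2. *Let $r$ be a full route that uses only arcs of intended routes. Then $r$ fills all places, and the two stations of each edge contain the same requests, so that $r$ defines an assignment. The filler types in each thread equal the coordinates of the signature of its vertex.*

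### 4.3. Results

**Proposition 4.** *Under (2) and (3), every pure dynamic program for the constructed instance has size at least*

$$6^{-n}M^{(1/2-O(1/\sqrt k))n},$$

*where the implied constant depends only on $c$. This remains true after imposing further ride-time bounds that the schedules of Lemma 5 satisfy.*

Table 2 lists the step sets that we use. The integer $m$ is of order $g/h^2$.

| case | $\Sigma$ | $\mu$ | bounds imposed on all requests |
|---|---|---|---|
| $d$ maximum ride times | $\{-1,-m,\dots,-m^{d-1}\}$ | 0 | none |
| common maximum | $\{-1\}$ | 0 | $\overline L=\Lambda$ |
| common minimum | $\{1\}$ | 1 | $\underline L=\Lambda$ |
| common minimum and maximum | $\{1,-m\}$ | 1 | $\underline L=\Lambda$, $\overline L=m\Lambda$ |
| request-specific maximum | negative integers | 0 | none |
| request-specific minimum | positive integers | 1 | none |

Table 2: Parameters of the lower-bound instances

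**Theorem 2.** *For every $d\ge1$ and $\varepsilon>0$, there is a $\delta>0$ such that the following holds for all large $n$ and all $T$ with $n^2\le T\le2^{n^\delta}$. There is an instance with $n$ requests, horizon $T$, and at most $d$ ride-time bounds for which every pure dynamic program has size at least*

$$(\log T)^{(d/2-\varepsilon)n}.$$

*For $d=1$, the instance can be chosen with only a common maximum or only a common minimum ride time. For $d=2$, it can be chosen with a common minimum and a common maximum ride time.*

**Theorem 3.** *There are instances with $T=n^2$ and only request-specific maximum ride times for which every pure dynamic program has size $n^{\Omega(n)}$. The same holds with only minimum ride times.*

Enumerating the feasible routes gives a pure dynamic program of size $n^{O(n)}$. Together with Theorems 1–3, this establishes Table 1.

## 5. Conclusion

For a fixed number $d$ of ride-time bounds and $n^2\le T\le2^{n^{o(1)}}$, the best pure dynamic program for the elementary subproblem has worst-case size $(\log T)^{(d/2+o(1))n}$. In this model, combining common minimum and maximum ride times is therefore inherently more expensive than using either one. The cause is the second distinct value: two different maximum ride times give the same exponent. Reaching the optimal size requires more than a better dominance rule for forward labels.

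These are worst-case results. The hard instances have large vehicle capacity, non-elementary relaxations are not covered, and the algorithm is not intended for direct implementation. We leave open whether methods beyond pure dynamic programming solve the standard DARP with a polynomial horizon in time $2^{O(n)}$.

## References

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2014). Expander CNFs have exponential DNNF size. arXiv:1411.1995.

Cordeau, J.-F. (2006). A branch-and-cut algorithm for the dial-a-ride problem. *Operations Research*, **54**(3), 573–586.

Cygan, M. and Pilipczuk, M. (2010). Exact and approximate bandwidth. *Theoretical Computer Science*, **411**, 3701–3713.

Feige, U. (2000). Coping with the NP-hardness of the graph bandwidth problem. In *Proceedings of SWAT 2000*, pages 10–19.

Gschwind, T. (2014). A comparison of column-generation approaches to the vehicle routing problem with time windows and temporal synchronized pickup and delivery. Discussion paper 1402, Johannes Gutenberg University Mainz.

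Gschwind, T. (2015). Route feasibility testing and forward time slack for the synchronized pickup and delivery problem. Discussion paper 1503, Johannes Gutenberg University Mainz.

Gschwind, T. and Irnich, S. (2015). Effective handling of dynamic time windows and its application to solving the dial-a-ride problem. *Transportation Science*, **49**(2), 335–354.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, **29**(3), 874–897.

Jukna, S. (2015). Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, **57**(1), 160–194.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, **47**(6), 2488–2509.

OpenAI (2026). The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

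Psaraftis, H. N. (1980). A dynamic programming solution to the single vehicle many-to-many immediate request dial-a-ride problem. *Transportation Science*, **14**(2), 130–154.

Psaraftis, H. N. (1983). An exact algorithm for the single vehicle many-to-many dial-a-ride problem with time windows. *Transportation Science*, **17**(3), 351–357.

Rist, Y. and Forbes, M. A. (2021). A new formulation for the dial-a-ride problem. *Transportation Science*, **55**(5), 1113–1135.

Smith, W. D. and Wormald, N. C. (1998). Geometric separator theorems and applications. In *Proceedings of FOCS 1998*, pages 232–243.

van Montfort, L., Leitner, M., and Paradiso, R. (2026). An exact algorithm for vehicle routing problems with temporal dependency constraints. arXiv:2604.16064.

arXiv:2612.27184. A subexponential-time algorithm for the traveling salesperson problem.

arXiv:2612.34699. A refutation of #ETH via ring CSPs, and its algorithmic consequences.

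arXiv:2612.48266. Subexponential algorithms for vertex-ordering problems.

## Appendix

### A. Proofs

**Proof of Proposition 1:** Take unit travel times, costs, and demands, capacity $n$, and duals $\pi_i=3$. Pickups have window $[1,n]$, deliveries have window $[n+1,2n]$, and the common ride-time bound is $n$. A route with $j$ requests has reduced cost $1-j$, so the optimal routes are the full ones.

A full route serves its customers at times $1,\dots,2n$, and its ride times sum to $n^2$. Whether the bound is a minimum or a maximum, every ride time must equal $n$. Hence the full routes are exactly those that deliver in pickup order.

Consider a label containing all pickups, and the completion that delivers in the same order. Another label at the same node contains no delivery. To achieve the same reduced cost, it must use this entire completion and form a full route. It therefore has the same pickup order. Thus none of the $n!$ labels can be replaced by a label for a different path. The same argument applies to their prefixes. □

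**Proof of Proposition 2:** Each block of $X$ lies within a block of $X'$ and receives no new visit. Every pair of visits that becomes consecutive within a block therefore consists of visits from $V$ and first or last visits of old blocks. The state and the extension determine these pairs, their feasibility, and their cost. They also determine the first and last visits of the new blocks.

The stored node set determines whether all nodes remain distinct. A request with one old and one new node satisfies its bounds exactly if the new time lies in its residual window. Requests with two new nodes are checked within $V$. A request that stays split loses $X'$ from its window, and the window of a newly split request is determined by $(X',V)$. □

**Proof of Lemma 1:** Let

$$\Gamma_r=\Big\{\sum_{j=1}^d\alpha_jL_j:\ \alpha_j\in\mathbb Z,\ |\alpha_j|\le r\Big\}.$$

Choose a shortest integer interval $I$ for which $I+\Gamma_R$ contains at least $\nu/2^{d+2}$ points of $Y$. Put $B_r=I+\Gamma_r$.

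Any translate $I'$ of $I$ is the union of a shorter interval and one point. By minimality,

$$|Y\cap(I'+\Gamma_R)|<\nu/2^{d+2}+(2R+1)^d\le\nu/2^{d+1}.$$

The set $\Gamma_{2R}$ is covered by the $2^d$ translates of $\Gamma_R$ by $\sum_j\pm RL_j$. Hence $|Y\cap B_{2R}|\le\nu/2$, and property 1 holds for every $B_r$ with $R\le r\le2R$.

The $R/2$ sets $B_{r+1}\setminus B_{r-1}$ with $r=R+1,R+3,\dots,2R-1$ are disjoint subsets of $B_{2R}$. One of them contains at most $\nu/R$ points of $Y$. Take $B=B_r$ for this $r$. If exactly one of $\tau$ and $\tau+L$ lies in $B_r$, then $\tau\in B_{r+1}\setminus B_{r-1}$. This proves property 2. Finally, $B$ is a union of $|\Gamma_r|\le(4R+1)^d$ intervals. □

**Proof of Lemma 2:** We place the vertices one at a time. Let $x$ be the total degree of the unplaced vertices, and let $y$ be twice the number of edges with both ends unplaced. We maintain

$$y\ge x(x-\Delta)/(2n).$$

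This holds initially because $y=x\le2n$. Once $x=0$, any order will do.

Otherwise, by averaging, some unplaced vertex of degree $\beta$ has degree at most $\beta y/x$ within the unplaced set. Place it next. The new values satisfy $x'=x-\beta$ and $y'\ge y(x-2\beta)/x$. If $x<2\beta$, then $x'<\Delta$ and the invariant is trivial. Otherwise,

$$2ny'\ge(x-\Delta)(x-2\beta)=x'(x'-\Delta)+\beta(\Delta-\beta)\ge x'(x'-\Delta).$$

The number of edges leaving the prefix is $x-y\le x-x^2/(2n)+\Delta\le n/2+\Delta$. □

**Proof of Proposition 3:** Let $Y$ be the set of service times of the route. They are distinct, and $|Y|\le2n+2$. Put $R=2\lceil gh\rceil$.

*Cells.* Start with the single cell $\mathbb Z$. Whenever a cell $Z$ contains more than $n/g$ points of $Y$, apply Lemma 1 to $Y\cap Z$ and replace $Z$ by $Z\cap B$ and $Z\setminus B$. The lemma applies for large $n$ because $g^{d+1}h^d=o(n)$. Each child has at most a fraction $1-2^{-d-2}$ of its parent's points. The resulting binary tree therefore has depth $O(h)$.

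Call $\tau\in Y$ *exposed* if some $\tau\pm L_j$ lies in a different leaf cell than $\tau$. At the first split separating the two, $\tau$ is one of the exceptional points of Lemma 1. The cells on one level are disjoint, so there are $O(h|Y|/R)=O(n/g)$ exposed points.

List the leaf cells from left to right. A *breakpoint* of a set of integers is an integer $\tau$ for which exactly one of $\tau$ and $\tau+1$ is in the set. The union of an initial segment of the list is a Boolean combination of the $O(h)$ sets $B$ on one root-to-leaf path. It therefore has $O(hR^d)$ breakpoints. By taking differences, the same holds for any union of consecutive cells.

*Order.* Divide the list greedily into $O(h)$ groups of consecutive cells, each with at most $2n/h$ points of $Y$. Form a multigraph on the groups with one edge per served request, joining the groups of its two service times. Order the groups by Lemma 2 with $\Delta=2n/h$.

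Process the groups in this order and the cells of each group from left to right. For each cell that meets $H$, add its intersection with $H$ to $X$, together with the visits of the route at those times. Each extension adds at most $n/g$ visits and yields a partial solution.

*The states are small.* At every stage, $X$ is the intersection of $H$ with $O(h)$ unions of consecutive cells taken together. It thus has $O(h^2R^d)=O(h^{d+2}g^d)$ blocks. At most $n/2+2n/h$ requests leave the completed groups, and the current group contributes at most $2n/h$ further split requests.

Finally, suppose the present node of a split request has an unexposed time $\tau$. Every finite endpoint of the interval defining its residual window is $\tau$ or some $\tau\pm L_j$. It lies in the cell of $\tau$, which has been processed, and hence in no gap. Each gap is therefore contained in the interval or disjoint from it, so the window is aligned. Only $O(n/g)$ windows can be unaligned. □

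**Proof of Theorem 1:** Partial solutions with final states are exactly the feasible routes with integer schedules. Correctness follows from Propositions 2 and 3.

We count the small states. There are $2^{2n+2}$ node sets. The set $X$ and the first and last visits of its blocks have $T^{O(z)}$ possibilities. This is $2^{O(n)}$ because $zg=O(h^{d+2}g^{d+1})=o(n)$. There are at most $2^n$ choices for the set of requests with unaligned windows. Each such window is determined by one service time, which gives $(T+1)^{\gamma n/g}=2^{O(n)}$ possibilities in total.

Now fix $X$, a split request, and its present node. For each of the at most $z+1$ gaps, the integers $\tau$ for which the defining interval contains this gap form an interval. As $\tau$ increases, the set of contained gaps therefore changes at most $2z+2$ times. The request has at most $2z+3$ possible aligned windows. Since $\log z=O(h)$, the number of small states is at most

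$$2^{O(n)}(2z+3)^{n/2+\gamma n/h}\le g^{dn/2}h^{O(n)}.$$

Each state has $T^{O(z)}T^{O(n/g)}=2^{O(n)}$ candidate extensions. With $X$ stored as a list of blocks, each is evaluated in polynomial time. The network of states and extensions is acyclic and independent of the costs. The cost of an extension is a sum of $O(n)$ arc costs. The shortest-path recursion on this network is thus a pure dynamic program of the stated size.

For the VRPTWTSPD, run the recursion with the original costs. The final states give the cheapest route for every subset of requests. The standard recursion over subsets then finds an optimal partition into routes with $3^nn^{O(1)}$ further operations. □

**Proof of Lemma 3:** A *derivation* unfolds the circuit from its output into a tree, keeping one input of each minimum gate and both inputs of each sum gate. Its value is an affine function of $\tilde c$ whose linear part is a non-negative integer vector. The output is the minimum of these finitely many functions.

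Let $\tilde c^0$ be the reduced costs for unit arc costs and $\pi_i=3$. The optimal routes for $\tilde c^0$ are the full routes. Call a derivation *optimal* if it attains the minimum at $\tilde c^0$.

The circuit is correct in a neighborhood of $\tilde c^0$, since small perturbations of unit costs satisfy the triangle inequality. Compare directional derivatives at $\tilde c^0$. Every linear function then has the same minimum over the linear parts of optimal derivations as over the arc incidence vectors of full routes. These two sets therefore have the same convex hull. The only integer points in a convex hull of 0/1 vectors are those vectors, and all of them are vertices. Hence the two sets are equal.

Fix an optimal derivation for each full route. A subtree *holds* a node if the arc leaving that node is among its leaves. Descend from the root as long as some child holds more than half of the keys. The descent ends at a sum gate, to which we assign the route. Let $N_1$ and $N_2$ be the nodes held by its two children, and let $N_3$ be the remaining nodes of $\{0,\dots,2n\}$. Property 1 holds by construction.

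Consider two routes assigned to the same gate. Exchange the subtrees of their derivations at the first child, at the second child, or at the gate itself. The sum of the two values at $\tilde c^0$ does not change, and neither value can be below the optimum. Both results are therefore optimal derivations and describe full routes. In a full route, each node other than $2n+1$ has exactly one leaving arc. So the two routes have the same sets $N_1,N_2,N_3$, and the three exchanges give property 2. □

**Proof of Lemma 4:** Number the requests of each class from $1$ to $sM$. For each color $j$ and number $i$, draw a vector $x(j,i)$ with independent uniform entries from $\{0,\dots,(sM)^{4k^2}-1\}$. Give it to request $i$ of every class of color $j$. Each coordinate of a signature is less than $ks(sM)^{4k^2}\le Q$.

A vertex has one edge of each color. Its bundles are thus described by a $k$-tuple of $s$-subsets of $\{1,\dots,sM\}$, and there are at most $(sM)^{ks}$ such tuples. For two different tuples, some vector occurs in exactly one of the two sums. Their signatures therefore agree on $s/k$ given coordinates with probability at most $(sM)^{-4ks}$. The probability that this happens for some pair of tuples and some set of coordinates is at most

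$$(sM)^{2ks}\,2^s\,(sM)^{-4ks}<1.$$

Hence a suitable choice of vectors exists. □

**Proof of Lemma 5:** A thread with signature $(\xi_1,\dots,\xi_s)$ and filler types $y_1,\dots,y_s$ has total weight

$$\sum_{f=1}^s(\xi_f+Q-1-y_f)Q^{f-1}=W+\sum_{f=1}^s(\xi_f-y_f)Q^{f-1}. \tag{5}$$

By uniqueness of base-$Q$ expansions, this equals $W$ exactly if $y=\xi$.

1\. In an intended route, every thread has weight $W$. Give each node of a thread a delay equal to the total weight of the nodes preceding it in that thread. Give isolated markers delay $0$, and serve the depots at times $0$ and $T$. All delays lie in $[0,W]$.

Within a station, travel times are met with equality. Any other pair of consecutive visits is at least $(W+1)-W=1$ apart, as required. The two markers of a link have the same tick and delay, so its ride time is $|\sigma|\Lambda$. Every other request is delivered $\mu$ periods after its pickup and at a later tick. Its ride time lies strictly between $\mu\Lambda$ and $(\mu+1)\Lambda$.

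2\. The markers have disjoint time windows, so $r$ visits them in nominal order. In intended routes, an inner node is preceded only by an entry marker or another inner node. Hence $r$ visits all inner nodes within stations.

For a station with $j$ places, at most $(j+1)(W+1)+W$ time units pass between its two markers. It therefore contains at most $j$ inner nodes. There are as many inner nodes as places, so all places are filled.

Divide the inner nodes into kinds: the pickups of one class, the deliveries of one class, and the filler pickups of one index. Arcs of intended routes between inner nodes join nodes of the same kind. Arcs from an entry marker to an inner node lead to the kind intended for that station. Each station thus contains only its intended kind.

Suppose a cargo request is picked up in the station of edge $e$ and delivered in that of edge $e'$. Its ride time is at least $\mu\Lambda$ and less than $(p(e')+\mu-p(e)+1)\Lambda$. Hence $p(e')\ge p(e)$. Summed over the requests of a class, the two sides are equal, because each of the stations holds $s$ requests. So equality holds for every request, and $e'=e$. Thus $r$ defines an assignment.

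For either sign of a step $\sigma$, its link requires

$$\tau_{\text{next entry}}\ge\tau_{\text{exit}}+\sigma\Lambda.$$

The delay therefore does not decrease from one station of a thread to the next. Within a station, it grows by at least the weight of the inner nodes. The first delay is non-negative and the last is at most $W$, so every thread has weight at most $W$. The total weight of all nodes is $2uW$, as any intended route shows. Consequently, each of the $2u$ threads has weight exactly $W$, and (5) completes the proof. □

**Proof of Proposition 4:** Additional ride-time bounds as in the statement only remove routes and preserve the intended ones. Lemma 5 therefore remains valid.

*Number of intended routes.* Each class has $(sM)!/(s!)^M\ge(M/\mathrm e)^{sM}$ distributions into bundles. There are at most $(2u+1)^{sQ}$ histograms, which is at most $2^n$ by (2). The number of intended routes is thus at least

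$$2^{-n}(M/\mathrm e)^{n_0}\ge6^{-n}M^{n_0}. \tag{6}$$

*Bundles fixed by a gate.* Apply Lemma 3, taking as keys the entry markers of the $2us$ filler stations. Fix a gate that receives an intended route, and let $N_1,N_2,N_3$ be its partition. Say that part $i$ *knows* a vertex if $N_i$ contains at least $s/k$ of the $s$ keys of that vertex. Every vertex is known to some part. Let $V_i$ be the set of vertices known to part $i$ only.

Let $r,r'$ be intended routes assigned to the gate, and consider an edge $e=vv'$ that lies inside none of $V_1,V_2,V_3$. There are $i\ne j$ such that part $i$ knows $v$ and part $j$ knows $v'$. Form the full route $r''$ that follows $r'$ on tails in $N_i$ and $r$ elsewhere. It uses only arcs of intended routes, so Lemma 5 applies to it.

The arc leaving a key determines the filler in that station. Hence $r''$ and $r'$ agree on at least $s/k$ coordinates of the signature of $v$. By Lemma 4, they have the same bundle on $e$. In the same way, $r''$ and $r$ agree on at least $s/k$ coordinates of the signature of $v'$ and have the same bundle on $e$. Thus $r$ and $r'$ can differ only in the bundles of edges inside $V_1$, $V_2$, or $V_3$.

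*Number of remaining edges.* Each vertex of $V_i$ has more than $(1-2/k)s$ keys in $N_i$, and $N_i$ contains at most $us$ keys. Therefore

$$\alpha_i:=\frac{|V_i|}{2u}\le\frac12+O(1/k),\qquad \alpha_1+\alpha_2+\alpha_3\le1.$$

The biadjacency matrix differs from the constant matrix with entries $k/u$ by a matrix of norm at most $2\sqrt k$. If $V_i$ has $a$ left and $b$ right vertices, the number of edges inside it is at most

$$kab/u+2\sqrt{kab}\le ku\big(\alpha_i^2+2\alpha_i/\sqrt k\big).$$

In total, at most $(1/2+O(1/\sqrt k))ku$ edges lie inside the three sets.

These edges carry at most $(1/2+O(1/\sqrt k))n_0$ requests, each of which has at most $M$ possible edges. There is one intended route per good assignment, so the gate receives at most $M^{(1/2+O(1/\sqrt k))n_0}$ intended routes. Dividing (6) by this number and using (4) gives the claim. □

**Proof of Theorem 2:** Take $c=d+2$ and choose $k$ so large that the error term in Proposition 4 is at most $\varepsilon/(2d)$. Put

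$$m=\lfloor g/h^2\rfloor,\qquad M=m^d,\qquad s=km,\qquad \delta=\frac1{11k^2(d+1)}.$$

For large $n$, we have $Q\le(kg^{d+1})^{5k^2}\le\sqrt n$ and $\log Q^s=O(m\log m)=o(g)$. Thus (2) holds.

We verify (3) for the first four rows of Table 2.

- For $\Sigma=\{-1,-m,\dots,-m^{d-1}\}$, including $d=1$, visit the needed periods in decreasing order. The filler periods take $s-1$ steps. Each of the remaining $k$ descents has length at most $2M$. It takes at most $2m$ steps $-m^{d-1}$ and fewer than $m$ steps of each other size. The total is at most $s+k(d+1)m=cs$.
- For $\Sigma=\{1\}$ and $d=1$, the increasing walk has at most $kM+s=2s$ steps.
- For $\Sigma=\{1,-m\}$ and $d=2$, first ascend through the filler periods and then visit the edge periods in decreasing order. Since $s\le M$ for large $n$, each descent has length at most $2M$. It takes at most $2m$ steps $-m$, followed by fewer than $m$ steps $1$. The walk stays above $-m$ and has at most $4s$ steps.

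By Lemma 5, the intended schedules satisfy the common bounds in Table 2. In every case there are at most $d$ ride-time bounds. Since $m=g^{1-o(1)}$ and $g\to\infty$, Proposition 4 gives size at least

$$6^{-n}m^{(d/2-\varepsilon/2)n}\ge g^{(d/2-\varepsilon)n}$$

for large $n$. □

**Proof of Theorem 3:** Use the last two rows of Table 2. Take $c=2$ and choose $k$ so large that the error term in Proposition 4 is at most $1/4$. Put $s=k$, $M=\lfloor n^{1/(11k^3)}\rfloor$, and $T=n^2$.

For large $n$, we have $Q\le Q^s=(kM)^{5k^3}\le\sqrt n=T^{1/4}$, so (2) holds. The needed periods can be visited in monotone order with $k+s-1\le2s$ steps, so (3) holds. Proposition 4 gives size at least $6^{-n}M^{n/4}=n^{\Omega(n)}$. □
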